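# Counting and Generating Monotone Classifications with Any Number of Class Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider counting and uniformly generating the monotone classifications of $n$ attribute vectors with $k$ ordered class labels. These problems underlie the active learning strategy generalized binary search. Soons and Feelders counted binary classifications for two attributes and left the non-binary case open. They also gave an exact sampler, without a bound on its running time. We show that the worst-case running time of this sampler is $2^{\Theta(n/k)}$, up to polynomial factors. Consequently, exact sampling and approximate counting take polynomial time on every partial order once $k$ is of order $n/\log n$. For two attributes we obtain a fully polynomial approximation scheme for every $k$, by a reduction to polymatroid intersection. For three or more attributes and $3\le k\le n^{1-\delta}$, approximate counting is equivalent to approximately counting independent sets in bipartite graphs. This determines the complexity of the non-binary problem, except for a factor $n^{o(1)}$ in the number of labels.

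**Keywords:** Monotone classification, order polynomial, approximate counting, coupling from the past, active learning.

## 1 Introduction

Suppose that houses are graded on a scale from 1 to $k$, and that a house with a larger lot and more floor space never gets a lower grade. A learner who has to pay for each grade would like to ask about the house whose grade is most uncertain. Generalized binary search (GBS) [6] does this, measuring uncertainty over all monotone classifications that are still possible. To run it, we must be able to count these classifications or to sample from them. Their total number is known in combinatorics as the order polynomial.

This paper starts from the work of Soons and Feelders [21]. They count binary monotone classifications for two attributes (see also Steiner [23]), but report that they found no efficient method for more labels, even with two attributes. They also give an instance of the Propp–Wilson algorithm [17, 18] for arbitrary orders and any $k$, and do not analyze its running time. We address both questions:

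1. We prove that the sampler of [21] needs $\mathrm{poly}(n,k)\,2^{O(n/k)}$ steps on every partial order, and that the exponent $n/k$ is optimal (section 4). This is our main technical result. It gives a polynomial-time implementation of GBS, under the uniform prior, when $k\ge cn/\log n$ for a constant $c>0$ (section 5).
2. For two attributes we give a fully polynomial randomized approximation scheme (FPRAS) and a sampler for every $k$ (section 3.1).
3. For three attributes and $3\le k\le n^{1-\delta}$, we show that approximate counting is equivalent to #BIS, the problem of counting independent sets in a bipartite graph (section 3.2).

Table 1 summarizes the outcome.

| attributes | $k=2$ | $3\le k\le n^{1-\delta}$ | $k\ge cn/\log n$ |
|---|---|---|---|
| 2 | exact [21, 23] | FPRAS | FPRAS |
| 3 | not settled here | #BIS-equivalent | FPRAS |
| 4 or more | #BIS-equivalent | #BIS-equivalent | FPRAS |

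Table 1: Complexity of approximately counting monotone classifications, for fixed $c,\delta>0$.

The closest earlier results concern very many labels. If an order has $e$ linear extensions, then it has between $e\binom kn$ and $e\binom{k+n-1}{n}$ monotone classifications, and linear extensions can be approximately counted and sampled efficiently [3, 8]. The two bounds are within a constant factor for $k\ge n^2$, but exponentially far apart for $k=O(n)$. We know of no earlier polynomial-time algorithm for general orders in the latter range. For arbitrary $k$ one can use algorithms for #BIS, such as the recent one of Liu and Yin [14], which takes time $\exp(\tilde O(N^{1/3}))$ on $N$ vertices. Whether #BIS has an FPRAS is a well-known open problem [9].

## 2 Preliminaries

Let $X\subset\mathbb R^p$ consist of $n$ distinct attribute vectors, with $x\preceq y$ if $x^i\le y^i$ for all $i$. Every finite partial order can be represented in this way for some $p$. For $p\ge2$, the orders representable with $p$ attributes are closed under disjoint union, under placing one entirely below another, and under replacing a point by another such order. The new coordinates are easy to compute [24].

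A *monotone classification* is a function $f:X\to\{1,\dots,k\}$ with $f(x)\le f(y)$ whenever $x\preceq y$. We write $\Omega(X,k)$ for their number, with $\Omega(\varnothing,k)=1$. Thus $\Omega(X,2)$ counts the lower sets of $X$. A monotone classification is determined by its nested lower sets
$$L_t(f)=\{x:f(x)\le t\},$$
where $L_0=\varnothing$ and $L_k=X$.

A *version space* is a nonempty set $V$ consisting of all monotone classifications with $\ell\le f\le h$, for given bounds $\ell,h:X\to\{1,\dots,k\}$. A point is *fixed* if $\ell(x)=h(x)$. We write $\Pr_V$, $\mathbb E_V$ and $\mathrm{Var}_V$ for the uniform distribution on $V$.

An FPRAS estimates a count within relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. Unless stated otherwise, $k$ is given in unary.

We use Daykin's inequality [1]: finite subsets $A,B$ of a distributive lattice satisfy
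$$|A||B|\le|A\wedge B||A\vee B|,$$
where $A\wedge B=\{a\wedge b:a\in A,b\in B\}$ and $A\vee B$ is defined likewise. We apply it to monotone integer-valued functions under pointwise minimum and maximum.

First, let $A$ and $B$ consist of the monotone functions with labels $1,\dots,k+1$ and $2,\dots,k$ respectively. This gives the known log-concavity [2, 4]
$$\Omega(X,k+1)\,\Omega(X,k-1)\le\Omega(X,k)^2. \tag{1}$$

Next, $f$ is determined by $\lceil f/2\rceil$ and the parities of its labels, so $\Omega(X,2m)\le2^n\Omega(X,m)$. Take $m=\lceil(k+1)/2\rceil$. Then $\Omega(X,k+1)/\Omega(X,m)$ is at most $2^n$, and it is a product of at least $k/2$ consecutive ratios. By (1) the last ratio is the smallest, so
$$\Omega(X,k+1)\le2^{2n/k}\,\Omega(X,k). \tag{2}$$

Finally, let $V,V'$ be version spaces whose bounds satisfy $\ell\le\ell'+c$ and $h\le h'+c$ for an integer $c$. Take $A=\{f\in V:f(y)>t+c\}$ and $B=V'+c$. Then $A\wedge B\subseteq V$, and $A\vee B$ is contained in $\{f\in V':f(y)>t\}+c$. Hence
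$$\Pr\nolimits_V[f(y)>t+c]\le\Pr\nolimits_{V'}[f(y)>t]. \tag{3}$$

## 3 Counting Monotone Classifications

### 3.1 Two Attributes

With two attributes we have the incomplete matrix orders of [21]. Exact counting is #P-hard for these when $k$ is part of the input. Indeed, $\Omega(X,k)$ is a polynomial in $k$ of degree $n$, whose leading coefficient is the number of linear extensions divided by $n!$ [22]. Dittmer and Pak [7] showed that counting linear extensions is #P-complete for two attributes. Approximate counting, however, is tractable.

**Theorem 1.** *For $X\subset\mathbb R^2$ there is an FPRAS for $\Omega(X,k)$, and an algorithm that generates a monotone classification within total variation distance $\varepsilon$ of uniform. Both run in time polynomial in $n$, $\log k$ and $1/\varepsilon$.*

We use Stanley's transfer map [22], which replaces $f$ by its vector of gaps
$$m(x)=f(x)-\max\big(\{1\}\cup\{f(y):y\prec x\}\big). \tag{4}$$
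The gap vectors are exactly the sums of $k-1$ indicator vectors of antichains. With two attributes, an antichain is a path running from the upper left to the lower right of the matrix.

We cannot simply count families of paths, because different families may have the same sum. For example, let $X$ consist of $a=(1,1)$, $b=(1,2)$ and $c=(2,1)$, and let $k=3$. There are 5 antichains, and 15 unordered pairs of them if repetition is allowed. But $\{b\}+\{c\}=\varnothing+\{b,c\}$, so there are only 14 sums. This agrees with the direct count $3^2+2^2+1^2$.

We therefore record only how often each point is entered and left. In Appendix A we show that these records are the common bases of two polymatroids. An integral *polymatroid* on a finite set $E$ is a nondecreasing submodular function $\rho:2^E\to\mathbb Z_{\ge0}$ with $\rho(\varnothing)=0$. Its *bases* are the vectors $z\in\mathbb Z_{\ge0}^E$ with $z(E)=\rho(E)$ and $z(S)\le\rho(S)$ for all $S\subseteq E$. We then apply the following theorem from a recent preprint (for the matroid case, see also [5]). Our other results do not depend on it.

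**Theorem (OpenAI [16], main theorem).** *Let two integral polymatroids on $E$ with the same total rank be given by exact value oracles. The number of their common bases can be estimated within relative error $\varepsilon$, with failure probability at most $\eta$, in time polynomial in $|E|$, the binary length of the numerical input, $1/\varepsilon$ and $\log(1/\eta)$.*

### 3.2 Three or More Attributes

Theorem 1 does not extend to a third attribute unless #BIS has an FPRAS.

**Theorem 2.** *Fix $p\ge3$, $\delta>0$, and a polynomial-time computable function $k(n)$ with $3\le k(n)\le n^{1-\delta}$ for all large $n$. There is an FPRAS for $\Omega(X,k(n))$ on $n$-point sets $X\subset\mathbb R^p$ if and only if there is one for #BIS. For $k=2$ the same holds when $p\ge4$.*

The reduction represents the vertices of a bipartite graph by the rows and columns of a grid. Rows pass on information using labels 1 and 2, and columns do so using labels 2 and 3. This lets them cross without interfering. The proof is in Appendix B.

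## 4 Generating Random Monotone Classifications

The Markov chain of [21] picks a random point, and a random direction, up or down. It changes the label of that point by one in that direction if the result is a monotone classification, and otherwise does nothing. Two copies that use the same random choices preserve the pointwise order [21, Proposition 4].

The sampler runs two such copies from the constant classifications 1 and $k$. It starts them further and further in the past, doubling the length each time, until they have coalesced by time 0. The output is exactly uniform, and the expected work is proportional to the expected coalescence time [18].

**Theorem 3.** *Let $k\ge2$.*

*(a) On every partial order with $n$ points, the two chains coalesce with probability at least $1/2$ within*
$$n\big\lceil4n^{10}k^{11}2^{12n/k}\big\rceil$$
*steps. Hence the sampler takes expected time $\mathrm{poly}(n,k)\,2^{12n/k}$, and $\Omega(X,k)$ can be estimated within relative error $\varepsilon$ in time $\mathrm{poly}(n,k,1/\varepsilon)\,2^{12n/k}$.*

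*(b) For every even $n$ there is an $n$-point set $X\subset\mathbb R^2$ on which the probability of coalescence within $T$ steps is at most $2(T+1)e^{-n/(2k)}$, for every $T$.*

So the sampler is polynomial on all partial orders if and only if $n/k=O(\log n)$. By Theorem 2, no other algorithm works in polynomial time on all orders with $3\le k\le n^{1-\delta}$, unless #BIS has an FPRAS.

The proof is in Appendix C, and its central step is as follows. Suppose that we raise the lower bound of one point by one. We couple uniform classifications $f'$ and $f$, before and after this change, so that their lower sets interlace:
$$L_t(f)\subseteq L_t(f')\subseteq L_{t+1}(f).$$
We then turn $f'$ into $f$ one label at a time. Along the way we meet the sequences
$$L_1(f),\dots,L_t(f),\ L_t(f'),\dots,L_{k-1}(f'),$$
which are classifications with one additional label. Our coupling makes each such sequence at most as probable as a single value of $f$. The cost of the transformation is therefore governed by how much $\Omega$ grows when a few labels are added. By (2), this growth is $2^{O(n/k)}$.

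## 5 Active Learning

With non-binary labels, GBS queries the point whose label has the largest entropy under the uniform distribution on the current version space [21]. The estimates in Appendix C hold for arbitrary version spaces, so they also apply after queries have been answered. As in [21], we assume a uniform prior.

**Corollary 4.** *Let the true classification be drawn uniformly from the monotone classifications of any partial order. There is a randomized query strategy, with running time polynomial in $n$, $k$, $2^{n/k}$ and $1/\varepsilon$, that determines all labels and has the following property. With probability at least $1-\varepsilon$, each of its query points has label entropy within $\varepsilon$ of the current maximum.*

The proof is at the end of Appendix C. For two attributes and arbitrary $k$, Theorem 1 gives the label distributions before the first query. It handles later queries only by rejection sampling, at a cost inversely proportional to the probability of the answers received.

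## 6 Conclusion

Non-binary monotone classifications can be approximately counted and sampled in polynomial time if there are two attributes, or if the number of labels is at least of order $n/\log n$. With more attributes and at most $n^{1-\delta}$ labels, the counting problem is #BIS-equivalent. The value $n/\log n$ is also the threshold at which the Propp–Wilson sampler becomes efficient on every order.

We have not optimized the polynomial factors, and the bounds are not meant as practical estimates. We have also not settled the case of three attributes and two labels. This case matters for active learning, since a version space on $X\subset\mathbb R^2$ corresponds to the lower sets of a subset of $X\times\{1,\dots,k-1\}$. An FPRAS for it would extend Theorem 1 to arbitrary query answers.

## Appendix A

This appendix contains the proof of Theorem 1. Put $r=k-1$. Antichains may be empty.

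**Proposition 1** (Stanley [22]). *The map (4) is a bijection from the monotone classifications to the vectors that are sums of $r$ indicator vectors of antichains.*

*Proof.* Every $m\in\mathbb Z_{\ge0}^X$ is the gap vector of exactly one monotone function $f\ge1$. Its value $f(x)$ is one plus the largest $m$-weight of a chain with top element $x$. If $m$ is a sum of $r$ antichains, then every chain has weight at most $r$, so $f\le k$.

Conversely, suppose $f\le k$, and put $A_j=\{x:f(x)-m(x)\le j<f(x)\}$ for $j=1,\dots,r$. Each $x$ lies in exactly $m(x)$ of these sets. If $y\prec x$ were both in $A_j$, we would have $j<f(y)\le f(x)-m(x)\le j$. So each $A_j$ is an antichain. □

Now let $X\subset\mathbb R^2$, and write $x\sqsubset y$ if $x^1<y^1$ and $x^2>y^2$. This relation is transitive, and its chains are the antichains of $X$. Add a least element $\bot$ and a greatest element $\top$ for $\sqsubset$. Following Fulkerson [11], we split each point in two:
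$$E=\{x^+,x^-:x\in X\}\cup\{\bot^+\}.$$
Put $N(y)=\{x^+:x\sqsubset y\}\cup\{y^-\}$ for $y\in X$, and $N(\top)=\{x^+:x\sqsubset\top\}$. The *blocks* of $E$ are $\{\bot^+\}$ and the pairs $\{x^+,x^-\}$. Define
$$\rho_1(S)=r\cdot|\{y\in X\cup\{\top\}:N(y)\cap S\ne\varnothing\}|,\qquad \rho_2(S)=r\cdot|\{\text{blocks that meet }S\}|.$$
These are coverage functions, and hence polymatroids. Both have total rank $r(n+1)$.

**Proposition 2.** *The number of common bases of $\rho_1$ and $\rho_2$ is $\Omega(X,k)$.*

*Proof.* The bases of $\rho_2$ are the vectors with
$$z(\bot^+)=r,\qquad z(x^+)=m(x),\qquad z(x^-)=r-m(x),$$
where $m\in\{0,\dots,r\}^X$. Give $r$ tokens to each $y\in X\cup\{\top\}$. By Hall's theorem, $z$ is a base of $\rho_1$ if and only if each $y$ can place its tokens on $N(y)$ in such a way that every $e\in E$ receives $z(e)$ tokens.

Suppose such a placement exists. Draw an arc $x\to y$ for each token that $y$ places on $x^+$. Only $y$ can supply $y^-$, so each $y\in X$ has in-degree $m(y)$. Its out-degree is $z(y^+)=m(y)$ as well. The element $\bot$ has out-degree $r$, and $\top$ has in-degree $r$. The graph is acyclic, so it decomposes into $r$ paths from $\bot$ to $\top$. Thus $m$ is a sum of $r$ antichains.

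Conversely, $r$ antichains with sum $m$ give $r$ such paths. For each arc $x\to y$, let $y$ place a token on $x^+$, and let it place its remaining tokens on $y^-$. This is a valid placement. The claim now follows from Proposition 1. □

*Proof of Theorem 1.* Both rank functions are easy to evaluate, so the theorem of [16] gives the FPRAS.

We can also count the gap vectors with $\alpha_x\le m(x)\le\beta_x$, for any integers $0\le\alpha_x\le\beta_x\le r$. To do so, change the contribution of the block of $x$ to $\rho_2$ into $\beta_x$ on $\{x^+\}$, $r-\alpha_x$ on $\{x^-\}$, and $r$ on the whole block. The result is again a polymatroid.

Sampling now follows by self-reduction [13]. Repeatedly halve one of the intervals, and choose a half with probability proportional to its estimated count. There are at most $D=n\lceil\log_2k\rceil$ choices, so it suffices to take relative error and failure probability $\varepsilon/(8D)$ in each estimate. Finally, invert (4). □

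## Appendix B

This appendix contains the proof of Theorem 2. The map $f\mapsto\{(x,s):f(x)\le k-s\}$ shows that
$$\Omega(X,k)=\Omega(X\times\{1,\dots,k-1\},2). \tag{5}$$
Approximately counting lower sets is equivalent to #BIS [9], so an FPRAS for #BIS gives one for $\Omega$. The converse follows from Propositions 3 and 4 below. The statement for $k=2$ follows from Proposition 3 and (5).

**Proposition 3.** *An FPRAS for $\Omega(X,3)$ with $X\subset\mathbb R^3$ gives an FPRAS for #BIS.*

*Proof.* Let $G$ be a bipartite graph. Call its two sides the rows $1,\dots,n_1$ and the columns $1,\dots,n_2$. Row $i$ gets the *nodes* $(a,8i)$ with $a\equiv2\pmod4$ and $6\le a\le8n_2+2$. Column $j$ gets the nodes $(8j,b)$ with $b\equiv1\pmod4$ and $9\le b\le8n_1+1$.

Identify the node $(a,b)$ with $(b+a,\,b-a,\,-b)\in\mathbb Z^3$. All nodes lie in the plane $x^1+x^2+2x^3=0$, so they form an antichain. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum in $\mathbb R^3$. We define *links* $(v,w)$ of three kinds. In the first two, $c$ is a multiple of 4.

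1. Consecutive row nodes $(c-2,8i)$ and $(c+2,8i)$, in both orders. A node is above $v\wedge w$ exactly when it lies in the triangle with corners $(c\pm2,8i)$ and $(c,8i-2)$.
2. Consecutive column nodes $(8j,c-3)$ and $(8j,c+1)$, in both orders. A node is below $v\vee w$ exactly when it lies in the triangle with corners $(8j,c+1)$ and $(8j\pm4,c-3)$.
3. For each edge $ij$ of $G$, the nodes $v=(8j+2,8i)$ and $w=(8j,8i+1)$. A node is above $v\wedge w$ exactly when it lies in the triangle with corners $(8j,8i+1)$, $(8j+3,8i+1)$ and $(8j+\frac32,8i-\frac12)$.

In each case, $v$ and $w$ are the only nodes in the triangle.

Consider assignments of bits $s_v$ to the nodes with $s_v\le s_w$ for every link. They are constant on each row and each column. Taking the rows with bit 1 and the columns with bit 0 gives a bijection with the independent sets of $G$.

Put $v^\downarrow=v-(\frac12,\frac12,\frac12)$ and $v^\uparrow=v+(\frac12,\frac12,\frac12)$. The *low points* are the $v^\downarrow$ and the meets in cases 1 and 3. The *high points* are the $v^\uparrow$ and the joins in case 2.

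The only node above $v^\downarrow$ is $v$. By comparing the sets of nodes above them, we see that the only possible relation between distinct low points is $v\wedge w\preceq v^\downarrow$. This would force $w\prec v$, so the low points form an antichain. No low point is above a node. The dual statements hold for high points. It follows that no high point is below a low point.

We build $X$ by substitution, with integer parameters $K$ and $M$. Copies of the same point are mutually incomparable.

- Replace each node $v$ by a bottom point, an antichain of $3K$ points above it, and a top point above these.
- Take $2K$ copies of each of $v^\downarrow$ and $v^\uparrow$.
- For each link $(v,w)$ of kind 1 or 3, add $M$ copies of $v\wedge w$ and $M$ more copies of $v^\uparrow$.
- For each link $(v,w)$ of kind 2, add $M$ copies of $v\vee w$ and $M$ more copies of $w^\downarrow$.

This order is representable with three attributes. Fix the labels $\alpha_v\le\beta_v$ of the bottom and top point of every node. The number of ways to label the other points is at most
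$$\prod_v\big[\alpha_v^2(\beta_v-\alpha_v+1)^3(4-\beta_v)^2\big]^K\prod_{\text{kinds }1,3}\big[\min(\alpha_v,\alpha_w)(4-\beta_v)\big]^M\prod_{\text{kind }2}\big[(4-\max(\beta_v,\beta_w))\,\alpha_w\big]^M.$$
This product ignores only the constraints between low and high points. Those hold automatically if $\alpha_v\le2\le\beta_v$ for all $v$, and then the product is exact.

The first bracket equals 32 when $(\alpha_v,\beta_v)$ is $(1,2)$ or $(2,3)$, and is at most 27 otherwise. Suppose every node has one of these two pairs, and put $s_v=\alpha_v-1$. Then the bracket of a link equals 2 if $s_v\le s_w$, and 1 if not. In general it is at most 9. So if there are $\nu$ nodes and $\lambda$ links, and $G$ has $I(G)$ independent sets, then
$$0\le\frac{\Omega(X,3)}{32^{K\nu}2^{M\lambda}}-I(G)\le2^{\nu-M}+6^\nu9^{M\lambda}(27/32)^K.$$
Choosing first $M$ and then $K$, both polynomial in the size of $G$ and $\log(1/\varepsilon)$, makes the right side less than $\varepsilon$. Since $I(G)\ge1$, the claim follows. □

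**Proposition 4.** *For $k(n)$ as in Theorem 2, an FPRAS for $\Omega(X,k(n))$ on three attributes gives an FPRAS for $\Omega(Y,3)$ on three attributes.*

*Proof.* Let $Y$ have $n_0\ge1$ points. Choose a sufficiently large $n$, polynomial in $n_0$ and $1/\varepsilon$, such that
$$m=\lfloor n^\delta/(2n_0)\rfloor\ge(2/\varepsilon)\ln(8n),$$
and put $k=k(n)$. For $0\le b\le2(k-2)mn_0$, let $Y_b$ consist of $m$ disjoint copies of $Y$, all placed below an antichain of $b$ points. It has at most $2kmn_0\le n$ points. We pad it to $n$ points with isolated points, each of which multiplies the count by $k$. In this way we can estimate all the numbers $\Omega(Y_b,k)$ within a factor 2, with high probability.

For $1\le r\le k$, put $a_r=\Omega(Y,r)^m(k-r+1)^b$. This counts the classifications of $Y_b$ that are at most $r$ on the copies and at least $r$ on the antichain. Every classification is counted for some $r$, so
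$$a_3\le\Omega(Y_b,k)\le k\max_ra_r.$$

We claim that $\max_ra_r\le4a_3$ for some $b$ in the range. If $k=3$, take $b=0$. Otherwise $1<a_4/a_3\le4^{mn_0}$ at $b=0$, and each increase of $b$ multiplies this ratio by $1-1/(k-2)\ge1/2$. So some $b$ in the range has $1/2\le a_4/a_3\le1$. The sequence $a_r$ is log-concave by (1), which gives the claim. Therefore
$$\Omega(Y,3)^m\le\min_b\frac{\Omega(Y_b,k)}{(k-2)^b}\le4k\,\Omega(Y,3)^m.$$
The $m$-th root of the estimated minimum is within a factor $(8k)^{1/m}\le e^{\varepsilon/2}$ of $\Omega(Y,3)$. □

## Appendix C

This appendix contains the proofs of Theorem 3 and Corollary 4. We use several established techniques: the hazard construction of reliability theory [19], a martingale decomposition of the variance [15], and path congestion bounds [20]. Weak Poincaré inequalities were combined with warm starts in [10], and with censoring of updates in [12]. The new ingredient is the pointwise estimate (7).

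Fix an enumeration of $X$, and order the *steps* $(t,y)\in\{1,\dots,k\}\times X$ lexicographically. Step $(t,y)$ asks whether $f(y)>t$.

We generate a member of a version space $W$ from independent uniform variables $U_y\in(0,1)$, as follows. Let $q(t,y)$ be the probability under $\Pr_W$ that the answer at step $(t,y)$ is yes, given all earlier answers. Put
$$S(t,y)=q(1,y)\cdots q(t,y),\qquad S(0,y)=1,$$
and answer yes if and only if $U_y<S(t,y)$.

The event that a given sequence of answers occurs is a product of interval conditions on the $U_y$. If $y$ has received only yes answers before step $(t,y)$, its condition is $U_y<S(t-1,y)$. So the next answer is yes with probability $q(t,y)$, and the output is uniform on $W$.

**Proposition 5.** *Let $c\in\{0,1\}$, and let the bounds of $W$ and $W'$ satisfy $\ell\le\ell'+c$ and $h\le h'+c$. Generate $f\in W$ and $f'\in W'$ from the same variables $U_y$. Then $S(t+c,y)\le S'(t,y)$ for $1\le t\le k-c$, and $f\le f'+c$.*

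*Proof.* We show $q(t+c,y)\le q'(t,y)$ by induction on $(t,y)$. Both claims follow from this, since $q\le1$.

The answers for $f$ before step $(t+c,y)$ tighten the bounds of $W$. The answers for $f'$ before step $(t,y)$ tighten those of $W'$. Consider a step $(s,z)$ before $(t,y)$. By induction, a yes for $f$ at $(s+c,z)$ implies a yes for $f'$ at $(s,z)$. Equivalently, a no for $f'$ at $(s,z)$ implies a no for $f$ at $(s+c,z)$. If $c=1$, a yes for $f$ at $(1,z)$ gives only the lower bound $2\le\ell'(z)+1$. So the tightened bounds still satisfy the hypothesis, and (3) completes the induction. □

Now fix a version space $V$. For $u\in V$, let $C_t(u)$ be the set of points that have label $t$ and are not fixed in $V$. Define
$$w_t(u)=\Omega(C_t(u),2)\,\Omega(C_{t+1}(u),2),\qquad R(V)=\frac1k\sum_{t=1}^{k-1}\mathbb E_V\big[w_t^2\big].$$
An *edge* $e$ joins $u\in V$ to a member of $V$ obtained by raising one label from $t$ to $t+1$. Its weight is $w(e)=w_t(u)$. We write $\nabla_eg$ for the difference of a function $g$ along $e$.

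**Proposition 6.** *Every function $g:V\to\mathbb R$ satisfies*
$$\mathrm{Var}_V(g)\le\frac{n^2k^2}{|V|}\sum_ew(e)(\nabla_eg)^2.$$

*Proof.* Reveal a uniform member of $V$ step by step. The variance of $g$ is the sum of the expected squared increments of its conditional expectation.

Consider a step $(j,x)$ with $j<k$, and a possible sequence of earlier answers. Let $W'\subseteq V$ be the version space consistent with these answers. Put $W=\{f\in W':f(x)>j\}$ and $\theta=1-|W|/|W'|$. The increment vanishes unless $0<\theta<1$. In that case the contribution to the variance is
$$\frac{|W|}{|V|}\cdot\frac{(\mathbb E_Wg-\mathbb E_{W'}g)^2}{\theta}. \tag{6}$$

The space $W$ arises from $W'$ by raising the lower bound of $x$ from $j$ to $j+1$. Generate $f\in W$ and $f'\in W'$ from the same variables $U_y$. Applying Proposition 5 in both directions gives
$$S'\le S,\qquad f'\le f\le f'+1.$$

*Probability of disagreement.* Suppose $f(x)=f'(x)$. Then the answers about $x$ agree, and both are yes at step $(j,x)$. Before that step, $q=q'$ because all answers are prescribed. After it, $q=q'$ for as long as the answers agree, because the two conditional distributions coincide. By induction, $S(t,y)=S'(t,y)$ for all $y\ne x$, and so $f=f'$. Since $\mathbb Ef'(x)=\theta j+(1-\theta)\mathbb Ef(x)$, we get
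$$\Pr[f\ne f']=\mathbb Ef(x)-\mathbb Ef'(x)\le k\theta.$$

*Pointwise estimate.* Let $j\le t<k$. We claim that for all lower sets $I_1\subseteq\dots\subseteq I_t\subseteq J_t\subseteq\dots\subseteq J_{k-1}$,
$$\Pr\big[L_s(f)=I_s\text{ for }s\le t,\ \ L_s(f')=J_s\text{ for }s\ge t\big]\le\frac1{|W|}. \tag{7}$$

Assume that the probability is positive. The bounds of a version space restrict each lower set separately, through $\{h\le s\}\subseteq L_s\subseteq\{\ell\le s\}$. For $s>t$ these restrictions are the same in $W$ and $W'$. Let $Z$ be the number of nested sequences of lower sets $L_{t+1},\dots,L_{k-1}$ that satisfy them and contain $J_t$. For $t=k-1$ we have $Z=1$.

Condition on all answers for both $f$ and $f'$ at the steps $(s,y)$ with $s\le t$, where $L_t(f')=J_t$. This is again a product of interval conditions on the $U_y$. For $y\notin J_t$ the condition is
$$U_y<\min\big(S(t,y),S'(t,y)\big)=S'(t,y).$$
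This is what the answers for $f'$ alone would give, and the other variables play no further role for $f'$. So the remaining lower sets of $f'$ are uniform over their $Z$ possibilities. The left side of (7) therefore equals
$$\frac1Z\Pr\big[L_s(f)=I_s\text{ for }s\le t,\ \ L_t(f')=J_t\big].$$
Since $f\le f'+1$, the event $L_t(f')=J_t$ implies $L_{t+1}(f)\supseteq J_t$. Exactly $Z$ members of $W$ begin with $I_1,\dots,I_t$ and have this property. So the last probability is at most $Z/|W|$, which proves (7).

*Paths.* Transform $f'$ into $f$ in stages $t=j,\dots,k-1$. In stage $t$, raise the points of $L_t(f')\setminus L_t(f)$ from label $t$ to label $t+1$, always taking a maximal remaining one. A classification $u$ met in stage $t$ satisfies
$$L_s(u)=L_s(f)\ \ (s<t),\qquad L_t(f)\subseteq L_t(u)\subseteq L_t(f'),\qquad L_s(u)=L_s(f')\ \ (s>t).$$
So the path stays in $W'$. It has at most $n$ edges.

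Suppose the path uses an edge $e$ that raises a label of $u$ from $t$ to $t+1$. Then $u$ determines all the sets in (7) except $I_t$ and $J_t$, and
$$L_{t-1}(u)\subseteq I_t\subseteq L_t(u)\subseteq J_t\subseteq L_{t+1}(u).$$
Both sets agree with $L_t(u)$ on the points fixed in $V$. Hence $I_t$ is determined by a lower set of $C_t(u)$, and $J_t$ by a lower set of $C_{t+1}(u)$. By (7), the path uses $e$ with probability at most $w(e)/|W|$.

Two applications of the Cauchy–Schwarz inequality now give
$$(\mathbb E_Wg-\mathbb E_{W'}g)^2\le k\theta\,\mathbb E\big[(g(f)-g(f'))^2\big]\le\frac{nk\theta}{|W|}\sum_{e\subseteq W'}w(e)(\nabla_eg)^2.$$
Substitute this in (6). For a given step the sets $W'$ are disjoint, and there are fewer than $nk$ relevant steps. The proposition follows. □

The *chain on $V$* is the chain of section 4, with moves that leave $V$ rejected. Its transition matrix $P$ is symmetric.

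**Proposition 7.** *If $0\le g\le D$ on $V$, then $\mathrm{Var}_V(P^Tg)\le n^6k^7R(V)D^2/T$ for all $T\ge1$.*

*Proof.* Put
$$\mathcal E(g)=\mathbb E_V[g\,(I-P)g]=\frac1{2n|V|}\sum_e(\nabla_eg)^2.$$
We have $\sum_ew(e)^2\le nk|V|R(V)$ and $|\nabla_eg|\le D$. So Proposition 6 and the Cauchy–Schwarz inequality give
$$\mathrm{Var}_V(g)^2\le2n^6k^5R(V)D^2\,\mathcal E(g). \tag{8}$$

The matrix $P$ is an average of single-point kernels. Each of these is a direct sum of random walks on paths with $m\le k$ vertices, holding with probability $1/2$ at the ends. Such a walk has eigenvalues $\cos(\pi i/m)$ for $0\le i<m$. Hence every eigenvalue of $I+P$ is at least $1-\cos(\pi/k)\ge4/k^2$, and
$$\mathrm{Var}_V(g)-\mathrm{Var}_V(Pg)=\mathbb E_V[g\,(I-P)(I+P)g]\ge\frac4{k^2}\mathcal E(g).$$

Put $v_T=\mathrm{Var}_V(P^Tg)$ and $A=n^6k^7R(V)D^2$. Since $0\le P^Tg\le D$, inequality (8) applies at every time, and gives $v_{T+1}\le v_T-v_T^2/A$. So $1/v_{T+1}\ge1/v_T+1/A$ as long as the variance is positive, and therefore $v_T\le A/T$. □

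**Proposition 8.** *If $V$ consists of all monotone classifications of $X$, then $R(V)\le2^{12n/k}$.*

*Proof.* For any order $C$, the injection $(f_1,f_2)\mapsto2(f_1-1)+f_2$ shows that $\Omega(C,2)^2\le\Omega(C,4)$. Splitting each of the labels $t$ and $t+1$ into four labels gives
$$\sum_{u\in V}w_t(u)^2\le\sum_{u\in V}\Omega(C_t(u),4)\,\Omega(C_{t+1}(u),4)=\Omega(X,k+6).$$
By (2), the right side is at most $2^{12n/k}\Omega(X,k)$. □

*Proof of Theorem 3(a).* Choose upper sets $\varnothing=X_0\subset X_1\subset\dots\subset X_n=X$ with $|X_i|=i$. Let $V_i$ be the version space in which all points outside $X_i$ are fixed at label 1. Its members correspond to all monotone classifications of $X_i$. Hence $R(V_i)\le2^{12n/k}$ by Proposition 8, and $|V_i|\le k|V_{i-1}|$.

Put $T_0=\lceil4n^{10}k^{11}2^{12n/k}\rceil$. Start an auxiliary process at the constant classification 1. For $i=1,\dots,n$ in turn, run the chain on $V_i$ for $T_0$ steps.

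The uniform distribution on $V_{i-1}$ has density at most $k$ with respect to that on $V_i$. Started from it, phase $i$ ends within total variation distance
$$\tfrac12\sqrt{n^6k^9R(V_i)/T_0}\le\frac1{4n^2k}$$
of uniform, by Proposition 7. A Markov kernel does not increase total variation distance, so these errors add. The auxiliary process therefore ends within $1/(4nk)$ of uniform on $V_n$.

Use the same random choices for the auxiliary process and for the lower chain of the sampler. Then the auxiliary process stays below the lower chain. Updates inside $X_i$ preserve the order, and outside $X_i$ its labels are all 1.

Let $\mu$ be the mean of $\sum_xf(x)$ for a uniform classification. After $nT_0$ steps, the lower chain has expected label sum at least $\mu-1/4$. By symmetry, the upper chain has expected label sum at most $\mu+1/4$. The difference of the two sums is a nonnegative integer, and it is zero only if the chains agree. So they have coalesced with probability at least $1/2$. Successive blocks of $nT_0$ steps are independent, which bounds the expected coalescence time by $2nT_0$.

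Finally, $\Omega(X,k)=\prod_i|V_i|/|V_{i-1}|$. Each ratio $|V_{i-1}|/|V_i|$ is a probability of at least $1/k$. It can be estimated to the required accuracy from $\mathrm{poly}(n,k,1/\varepsilon)$ uniform classifications of $X_i$. □

*Proof of Theorem 3(b).* Let $X$ consist of an antichain $A$ placed entirely below an antichain $B$, each with $n/2$ points. Let $V$ be the version space in which $A$ is fixed at label 1. Run the chain on $V$ from its uniform distribution, using the same random choices as the lower chain.

While some point of $B$ has label 1 in the chain on $V$, no point of $A$ could be raised anyway. During that time its updates are those of the unrestricted chain, so it stays above the lower chain. At any given time, the probability that no point of $B$ has label 1 is $(1-1/k)^{n/2}\le e^{-n/(2k)}$.

So, except with probability $(T+1)e^{-n/(2k)}$, the lower chain gives label 1 to a point of $B$ at time $T$. Symmetrically, except with the same probability, the upper chain gives label $k$ to a point of $A$. No monotone classification does both. □

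*Proof of Corollary 4.* Let $V_0\supseteq V_1\supseteq\cdots$ now denote the version spaces after successive queries. We only query undetermined points, so there are at most $n$ queries.

Given the strategy's random choices and the first $i$ answers, the true classification is uniform on $V_i$. Fixing points cannot increase $w_t$, so the expectation of $R(V_i)$ is at most $R(V_0)\le2^{12n/k}$. Also, the probability of receiving an answer whose conditional probability is below $\eta$ is at most $k\eta$. Hence, except with probability $\varepsilon/2$, all $i<n$ satisfy
$$R(V_i)\le R:=4n2^{12n/k}/\varepsilon,\qquad |V_{i+1}|\ge\eta|V_i|,\quad\text{where }\eta=\varepsilon/(4nk).$$

Suppose these bounds hold up to the current query. Put $\gamma=\sqrt{n^6k^7R/T}$. By Proposition 7, $T$ steps bring a density with values in $[0,D]$ within $L^1$ distance $D\gamma$ of its mean.

We convert a uniform sample from $V_i$ into a nearly uniform sample from $V_{i+1}$ as follows. Run the chain on $V_i$ and inspect it every $T$ steps, at most $N$ times, until it is found in $V_{i+1}$. Then run the chain on $V_{i+1}$ for $T$ steps.

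The distribution of the runs that have not yet succeeded has density at most 1. So each inspection changes their total mass from $m$ to at most $(1-\eta)m+\gamma$. The conversion thus fails with probability at most $(1-\eta)^N+\gamma/\eta$. The state at the moment of success has density at most $N$ on $V_{i+1}$, so the final $T$ steps leave a further error of at most $N\gamma$.

We obtain a nearly uniform sample from $V_0$ by Theorem 3(a), and apply these conversions in succession. Their errors add. Choosing first $N$ and then $T$ polynomially large gives a sample from the current version space with any desired inverse-polynomial error. Polynomially many independent samples then estimate all label entropies within $\varepsilon/2$, with failure probability at most $\varepsilon/(2n)$. We query the undetermined point with the largest estimate. □

## References

[1] R. Ahlswede and D.E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43:183–185, 1978.

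[2] F. Brenti. Unimodal, log-concave and Pólya frequency sequences in combinatorics. *Memoirs of the AMS*, 413, 1989.

[3] R. Bubley and M. Dyer. Faster random generation of linear extensions. *Discrete Mathematics*, 201:81–88, 1999.

[4] S.H. Chan, I. Pak, and G. Panova. Effective poset inequalities. *SIAM Journal on Discrete Mathematics*, 37, 2023.

[5] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

[6] S. Dasgupta. Analysis of a greedy active learning strategy. In *Advances in Neural Information Processing Systems*, pages 337–344, 2004.

[7] S. Dittmer and I. Pak. Counting linear extensions of restricted posets. arXiv:1802.06312, 2018.

[8] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38:1–17, 1991.

[9] M. Dyer, L.A. Goldberg, C. Greenhill, and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica*, 38:471–500, 2004.

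[10] A. El Alaoui, R. Eldan, R. Gheissari, and A. Piana. Fast relaxation of the random field Ising dynamics. arXiv:2311.06171, 2023.

[11] D.R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. *Proceedings of the AMS*, 7:701–702, 1956.

[12] S. Ganguly and R. Gheissari. Polynomial mixing for 2D Ising with plus boundary conditions. arXiv:2611.31180, 2026.

[13] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[14] J. Liu and Y. Yin. Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

[15] S.L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Communications in Mathematical Physics*, 156:399–433, 1993.

[16] OpenAI. An FPRAS for common integer polymatroid bases with binary capacities. Preprint, github.com/openai/math, October 2026.

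[17] J. Propp. Generating random elements of finite distributive lattices. arXiv:math/9801066, 1998.

[18] J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[19] M. Shaked and J.G. Shanthikumar. The multivariate hazard construction. *Stochastic Processes and their Applications*, 24:241–258, 1987.

[20] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1:351–370, 1992.

[21] P. Soons and A. Feelders. Exploiting monotonicity constraints in active learning for ordinal classification. Technical Report UU-CS-2014-001, Utrecht University, 2014.

[22] R.P. Stanley. Two poset polytopes. *Discrete and Computational Geometry*, 1:9–23, 1986.

[23] G. Steiner. Single machine scheduling with precedence constraints of dimension 2. *Mathematics of Operations Research*, 9:248–259, 1984.

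[24] W.T. Trotter. *Combinatorics and Partially Ordered Sets: Dimension Theory*. Johns Hopkins University Press, 1992.
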